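# The Logic of Selective Influences: Which Diagrams a Stochastic System Can Satisfy Together

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system with several inputs and several stochastically interdependent outputs may satisfy many diagrams of selective influences, with no smallest one among them. Which sets of diagrams can occur, and when do some diagrams force another? We answer both questions for all completely crossed designs. A nonempty set of diagrams is exactly the set satisfied by some system if and only if it is closed under two rules: adding arrows, and splicing diagrams whose arrows are suitably nested. Implication between diagrams is decidable in polynomial time, and every false implication has an explicit finite counterexample. In the setting of Bell experiments with three or more values per input, every such set compatible with marginal selectivity (no-signaling) is realized by measurements on a quantum state. This determines the causal hierarchy of multipartite nonlocality for any number of parties, and the hierarchy is the same for quantum and for no-signaling systems.

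## 1. Introduction

This paper describes all possible answers to the question of which inputs of a system influence which of its random outputs. A hypothesis on this matter is a *diagram of selective influences*, such as
$$
\alpha\longrightarrow A,\qquad \beta\longrightarrow B. \tag{1}
$$
It asserts that the outputs can be generated from one source of randomness, unaffected by the inputs, with each output using only the inputs that point to it.

Dzhafarov and Kujala (2011) ask how the arrows can be determined from the distributions of the outputs, and they give a criterion for deciding whether any one diagram is correct. The full answer to their question is the set of all correct diagrams, which we call the *pattern* of the system. We characterize the sets that are patterns. In particular, we find everything that follows about untested diagrams once some diagrams have been upheld and others rejected.

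### 1.1. An illustration: Two inputs and two outputs

Let $x,y\in\{0,1\}$ be the values of $\alpha,\beta$, and let $A,B$ be fair bits with $A+B=xy$ modulo 2 (Popescu & Rohrlich, 1994). Diagram (1) fails, because the four equations $f_1(x,R)+f_2(y,R)=xy$ add up to $0=1$. With $R$ a fair bit, the representation $(R,R+xy)$ shows that it suffices to add the arrow $\alpha\to B$. The representation $(R+xy,R)$ shows that one can add $\beta\to A$ instead. So two diagrams may hold while their intersection fails.

In other cases the intersection is forced. If a system satisfies both $\{\alpha\to A,\alpha\to B\}$ and $\{\beta\to A,\beta\to B\}$, then its distribution depends on neither input, and it needs no arrows. The problem is to separate the valid inferences from the invalid ones for any numbers of inputs, outputs, and premises.

### 1.2. History and related notions

Selective influences entered psychology with Sternberg (1969), and marginal selectivity with Townsend and Schweickert (1989). The definition used here is that of Dzhafarov (2003). Its restatement as the Joint Distribution Criterion (JDC) is due to Dzhafarov and Kujala (2010), and parallels a theorem of Fine (1982). Dzhafarov and Kujala (2011) derive from JDC the Linear Feasibility Test for a given diagram, and note that a diagram is inherited by subsets of outputs.

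In physics, diagrams appear as the communication patterns of Jones, Linden, and Massar (2005), which extend the partition models of Svetlichny (1987). The work closest to ours is that of Chaves, Cavalcanti, and Aolita (2017). They ask which diagrams imply which others for no-signaling systems. For three parties they show that ten nontrivial classes of diagrams collapse to eight, at least seven of which fail for some quantum system. They do not determine the collapses for more parties.

Some implications with several premises are also known to fail. A quantum system can be local across every bipartition of the parties without being fully local (Vértesi & Brunner, 2012; Liang, Curchod, Bowles, & Gisin, 2014).

The form of our main theorem follows the completeness theorems for functional dependence (Armstrong, 1974) and stochastic independence (Geiger, Paz, & Pearl, 1991). Using parity constraints as counterexamples, and combining counterexamples by products, are familiar in that literature. The validity of our splicing rule rests on the standard gluing of distributions along a common marginal (Vorob'ev, 1962).

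The quantum construction starts from the square of Mermin (1990) and Peres (1990), and uses a form of entanglement swapping. Barrett et al. (2007) and Bravyi et al. (2020) used related constructions against classical models with short-range communication.

### Plan of the paper

Section 2 fixes the terminology. Section 3 gives the two rules, the criterion for implication, and the characterization of patterns. Section 4 constructs the counterexamples on which these results depend. Section 5 characterizes the patterns of quantum systems, with the construction deferred to the appendix. Section 6 classifies diagrams under no-signaling and counts the patterns.

## 2. Basic Notions

### 2.1. Systems and diagrams

An input, or *factor*, is a finite set of at least two *factor points*. Let $\Phi$ be a finite set of factors. A *treatment* $\phi$ selects one point of each factor, and all treatments are allowed. The restriction of $\phi$ to $U\subset\Phi$ is denoted $\phi_U$. Inclusions are not assumed strict.

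Outputs are indexed by $\Omega=\{1,\dots,n\}$. A *system* $A$ assigns to each treatment a distribution of $A(\phi)=(A_1,\dots,A_n)(\phi)$. Each $A_i$ takes values in a standard Borel space, which may be different for different systems.

A *diagram* is a set of arrows $M\subset\Phi\times\Omega$. We write $M(i)$ for the set of factors pointing to output $i$, and $M[\alpha]$ for the set of outputs to which $\alpha$ points. The *complete diagram* is $\top=\Phi\times\Omega$.

**Definition 2.1.** A system $A$ *satisfies* $M$ if there are a random entity $R$ and measurable functions $f_i$ such that, for every $\phi$,
$$
A(\phi)\sim\big(f_1(\phi_{M(1)},R),\dots,f_n(\phi_{M(n)},R)\big),
$$
where $\sim$ is equality in distribution. The *pattern* $\mathcal D(A)$ is the set of diagrams satisfied by $A$. A set of diagrams $\Sigma$ *implies* $M$ if every system satisfying all members of $\Sigma$ satisfies $M$.

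### 2.2. Sections

An *$M$-section* is an array $(a^\phi)_\phi$ of values of the output vector in which $a_i^\phi$ depends only on $\phi_{M(i)}$. Equivalently, changing the point of a factor $\alpha$ leaves $a_i^\phi$ unchanged whenever $i\notin M[\alpha]$.

In these terms JDC says that *$A$ satisfies $M$ if and only if there is a random $M$-section $H$ with $H^\phi\sim A(\phi)$ for all $\phi$.* In one direction put $H_i^\phi=f_i(\phi_{M(i)},R)$, and in the other put $R=H$.

A finite-valued system *strongly violates* $M$ if there is no $M$-section with $\Pr[A(\phi)=a^\phi]>0$ for all $\phi$. This is strong contextuality in the sense of Abramsky and Brandenburger (2011).

The *product* $A\times B$ of two systems has the outputs $(A_i,B_i)$, with $A(\phi)$ and $B(\phi)$ independent. Pairing and projecting sections shows that
$$
\mathcal D(A\times B)=\mathcal D(A)\cap\mathcal D(B). \tag{2}
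$$
It also shows that a product of finite-valued systems strongly violates every diagram strongly violated by one of them.

## 3. Implication Criterion

### 3.1. Two rules

**Augmentation.** From $K$ infer any $M\supset K$.

**Splicing.** Let $\Gamma\subset\Phi$, and suppose that
$$
K[\alpha]\subset L[\beta]\qquad\text{for all }\alpha\in\Gamma,\ \beta\in\Phi\setminus\Gamma. \tag{3}
$$
From $K$ and $L$ infer the diagram whose arrows from $\Gamma$ are those of $K$, and whose other arrows are those of $L$.

A set of diagrams is *closed* if it contains $\top$ and is closed under both rules. The *closure* of $\Sigma$ is the smallest closed set containing it.

**Lemma 3.1.** *Every pattern is closed.*

*Proof.* Independent variables $H^\phi\sim A(\phi)$ form a random $\top$-section. A $K$-section is an $M$-section whenever $K\subset M$. It remains to consider splicing.

Write treatments as $(x,y)$, with $x=\phi_\Gamma$, and fix one value $x_0$ of $x$. Let $C$ be a random $K$-section and $B$ a random $L$-section for $A$. Given $B$, and separately for each $y$, draw $(H^{x,y})_x$ from the conditional distribution of $(C^{x,y})_x$ given $C^{x_0,y}=B^{x_0,y}$. Since $B^{x_0,y}\sim C^{x_0,y}$, we have
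$$
(H^{x,y})_x\sim(C^{x,y})_x,\qquad H^{x_0,y}=B^{x_0,y}\quad\text{almost surely}.
$$
Hence $H^{x,y}\sim A(x,y)$, and changing $\alpha\in\Gamma$ does not change $H_i$ if $i\notin K[\alpha]$.

Now let $\beta\notin\Gamma$ and $i\notin L[\beta]$. By (3), no factor in $\Gamma$ points to $i$ in $K$. Therefore $H_i^{x,y}=H_i^{x_0,y}=B_i^{x_0,y}$, which does not change with $\beta$. So $H$ is a random section for the spliced diagram. ∎

**Example 3.2.** With factors $\alpha,\beta,\gamma$ and outputs $A,B,C$, write a diagram as $(M[\alpha],M[\beta],M[\gamma])$. Splicing $K=(ABC,ABC,C)$ and $L=(AC,BC,ABC)$ along $\Gamma=\{\gamma\}$ gives $(AC,BC,C)$. This inference accounts for the collapse found by Chaves et al. (2017). In the first illustration of Section 1.1 splicing does not yield (1), because neither of $\{A\}$ and $\{B\}$ contains the other. □

### 3.2. The criterion

**Definition 3.3.** Fix a diagram $M$. A nonempty set $\Gamma\subset U\subset\Phi$ is *detachable from $U$ by $K$* (relative to $M$) if
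$$
K[\alpha]\subset M[\alpha]\quad\text{and}\quad K[\alpha]\subset M[\beta]
$$
for every $\alpha\in\Gamma$, the second inclusion being required for every $\beta\in U\setminus\Gamma$. Given $\Sigma$, a nonempty $U\subset\Phi$ is *blocked* if no set is detachable from it by any member of $\Sigma\cup\{\top\}$.

**Criterion 3.4 (Implication Criterion).** *The following are equivalent:*

*(a) $\Sigma$ implies $M$;*

*(b) $M$ belongs to the closure of $\Sigma$;*

*(c) no nonempty set of factors is blocked.*

*If they fail, some finite-valued system satisfies $\Sigma$ and strongly violates $M$.*

*Proof.* Lemma 3.1 gives (b)⇒(a). If $U$ is blocked, Theorem 4.2 below provides a system that satisfies $\Sigma$ and strongly violates $M$. This gives (a)⇒(c) and the last assertion.

For (c)⇒(b), define $M_U$ by $M_U[\alpha]=M[\alpha]$ for $\alpha\in U$, and $M_U[\alpha]=\Omega$ otherwise. We show by induction on $|U|$ that $M_U$ is in the closure. We have $M_\varnothing=\top$. If $U\ne\varnothing$, let $\Gamma$ be detachable from $U$ by $K\in\Sigma\cup\{\top\}$. Then $K$ and $L=M_{U\setminus\Gamma}$ satisfy (3), and their splice is contained in $M_U$. Finally, $M_\Phi=M$. ∎

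The criterion does not involve the numbers of factor points. Thus the same implications hold in all completely crossed designs.

**Corollary 3.5.** *Whether $\Sigma$ implies $M$ can be decided in time polynomial in $|\Phi|$, $n$, and $|\Sigma|$.*

*Proof.* Start with $U=\Phi$ and remove detachable sets, in any order, for as long as possible. If $U$ becomes empty, the preceding induction derives $M$. Otherwise a blocked set has been reached.

To search for a set detachable by $K$, start with $\Gamma=\{\alpha\in U:K[\alpha]\subset M[\alpha]\}$. Repeatedly delete from $\Gamma$ any $\alpha$ such that $K[\alpha]\not\subset M[\beta]$ for some $\beta\in U\setminus\Gamma$. No member of a detachable set is ever deleted, and the final $\Gamma$ is detachable if it is nonempty. ∎

### 3.3. The possible patterns

**Theorem 3.6 (Patterns).** *A set of diagrams $\mathcal D$ is the pattern of some system if and only if it is closed. The system can be chosen to be finite-valued and to strongly violate every diagram outside $\mathcal D$.*

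*Proof.* Necessity is Lemma 3.1. If $\mathcal D$ is closed, Criterion 3.4 gives for each $M\notin\mathcal D$ a finite-valued system that satisfies $\mathcal D$ and strongly violates $M$. Take the product of these systems and use (2). If there is no such $M$, take constant outputs. ∎

Rejected diagrams therefore require no further rules. A list of upheld and rejected diagrams is consistent exactly when no rejected diagram lies in the closure of the upheld ones. Mixtures, with weights independent of the treatment, require no further rules either.

**Corollary 3.7.** *Suppose every finite-valued system satisfying $\Sigma$ is a mixture of systems each of which satisfies one of $M_1,\dots,M_r$. Then $\Sigma$ implies one of $M_1,\dots,M_r$.*

*Proof.* Apply Theorem 3.6 to the closure of $\Sigma$. A component of positive weight that satisfies $M_j$ supplies an $M_j$-section within the supports of the resulting system. So $M_j$ is not strongly violated, and it belongs to the closure. ∎

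**Example 3.8.** Let $|\Phi|=n\ge2$, and consider the $n!$ diagrams that match factors with outputs bijectively. If $M$ is one of them, then $M[\alpha]\cap M[\beta]=\varnothing$ for $\alpha\ne\beta$. Hence $\Phi$ is blocked for any set $\Sigma$ of other matchings. Every set of matchings is therefore exactly the set of matchings satisfied by some system. □

**Remark 3.9.** Every pattern is also realized with strictly positive probabilities. For fixed finite sets of output values, the systems satisfying $M$ form a polytope that contains the uniform system. A sufficiently small admixture of the uniform system thus preserves the pattern.

## 4. Parity Systems

All linear algebra here and in the appendix, except for quantum states and operators, is over the two-element field $\mathbb F_2$.

Fix $M$ and a set $U\subset\Phi$ such that $M[\alpha]\ne\Omega$ for some $\alpha\in U$. Every blocked set has this property, since otherwise it would be detachable from itself by $\top$.

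Let $X$ be the set of all subtreatments $\phi_U$. A *table* is a function $X\to\mathbb F_2$. It is *even* or *odd* according to the sum of its entries. We write $\delta_x$ for the indicator of $x$, and $\langle y,v\rangle=\sum_xy(x)v(x)$. A *$\beta$-line* is a subset of $X$ obtained by fixing all coordinates other than $\beta$.

Let $W_\beta$ be the space of tables with zero sum on every $\beta$-line. It is spanned by the tables $\delta_x+\delta_{x'}$ with $x,x'$ on a common $\beta$-line. Consequently $\sum_{\beta\in U}W_\beta$ is the space of all even tables. Put
$$
V_i=\sum_{\beta\in U:\ i\notin M[\beta]}W_\beta ,
$$
and fix an odd table $f$.

**Definition 4.1.** The *parity system* $P_{M,U}$ has its $i$th output in $V_i$. At a treatment with $\phi_U=x$, its output vector is uniformly distributed on
$$
S_x=\Big\{(a_1,\dots,a_n)\in\prod_iV_i:\ \sum_ia_i(x)=f(x)\Big\}.
$$

Each output is thus a whole table, and the treatment selects the one entry at which the tables are tied together. The set $S_x$ is nonempty because some $V_i$ contains some $W_\beta$.

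**Theorem 4.2.** *The system $P_{M,U}$ strongly violates $M$. It satisfies every diagram $K$ by which no set is detachable from $U$.*

*Proof.* Suppose that some $M$-section lies within the supports. Fixing the factors outside $U$, we obtain $a^x\in S_x$ for $x\in X$, with $a_i^x$ depending only on $x_{M(i)\cap U}$.

Consider a fiber of the map $x\mapsto x_{M(i)\cap U}$. On it, $a_i^x$ is one and the same table. This table sums to zero over the fiber, because the fiber is a union of $\beta$-lines for each $\beta\in U\setminus M(i)$. Hence $\sum_xa_i^x(x)=0$ for each $i$. Summing over $i$ gives $\sum_xf(x)=0$, although $f$ is odd. This proves the first assertion.

For the second, let $\mathcal H$ be the vector space of arrays $h=(h_i^x)$ in which $h_i^x\in V_i$ depends only on $x_{K(i)\cap U}$. Define the linear forms $\ell_x(h)=\sum_ih_i^x(x)$. We claim that for every $z\in X$ the map
$$
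\mathcal H\to\Big(\prod_iV_i\Big)\times\mathbb F_2^{X\setminus\{z\}},\qquad h\mapsto\big(h^z,(\ell_x(h))_{x\ne z}\big) \tag{4}
$$
is onto.

Granting the claim, choose $h$ uniformly in $\mathcal H$. Its image under (4) is uniform. So the event that $\ell_x(h)=f(x)$ for all $x$ has positive probability, and conditionally on it $h^z$ is uniform on $S_z$. The event is the same for all $z$. The conditioned array therefore gives a random $K$-section for $P_{M,U}$.

It remains to prove the claim. Constant arrays show that $h\mapsto h^z$ is onto. If (4) is not onto, the forms $\ell_x$, $x\ne z$, are linearly dependent on the kernel of $h\mapsto h^z$. That is, there is a nonzero table $y$ with $y(z)=0$ such that
$$
\sum_xy(x)\ell_x(h)=0\qquad\text{whenever }h^z=0. \tag{5}
$$
For $\alpha\in U$, put $y_\alpha(x)=y(x)$ if $x_\alpha\ne z_\alpha$, and $y_\alpha(x)=0$ otherwise. The set $\Gamma=\{\alpha\in U:y_\alpha\ne0\}$ is nonempty. We show that it is detachable by $K$, contrary to the hypothesis.

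Let $\alpha\in\Gamma$, $i\in K[\alpha]$, and $v\in V_i$. Define $h_i^x=v$ for $x_\alpha\ne z_\alpha$, and let all other components of $h$ be zero. Then $h\in\mathcal H$ and $h^z=0$, so (5) gives $\langle y_\alpha,v\rangle=0$. By the definition of $V_i$,
$$
y_\alpha\text{ does not depend on any coordinate }\beta\in U\text{ with }i\notin M[\beta]. \tag{6}
$$
Now $y_\alpha$ is nonzero and vanishes where $x_\alpha=z_\alpha$, so it depends on $\alpha$. For $\beta\in U\setminus\Gamma$ it vanishes where $x_\beta\ne z_\beta$, because $y$ does, so it also depends on $\beta$. By (6), $i\in M[\alpha]$, and $i\in M[\beta]$ for all $\beta\in U\setminus\Gamma$. Thus $\Gamma$ is detachable. ∎

**Example 4.3.** Let $M$ be diagram (1) and $U=\{\alpha,\beta\}$. Then $A$ is a matrix with even rows and $B$ is a matrix with even columns. They are uniformly distributed subject to a prescribed sum of their entries at the current treatment. This system satisfies every diagram in which each factor has at least one arrow, with the single exception of (1). In particular, it satisfies $\{\alpha\to B,\beta\to A\}$. □

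## 5. Quantum Systems

From now on there are $n$ factors, and we identify $\Phi$ with $\Omega$. *Party* $i$ receives a point of factor $i$ and produces $A_i$.

Let $N_j$ be the diagram with $N_j[j]=\{j\}$ and $N_j[k]=\Omega$ for $k\ne j$. A system satisfies $N_j$ if and only if the distribution of $(A_i)_{i\ne j}$ does not depend on factor $j$. For sufficiency, draw these outputs once for each choice of the other factors, and then draw $A_j$ conditionally for each point of factor $j$. Together, $N_1,\dots,N_n$ express complete marginal selectivity, known in physics as *no-signaling*.

A system is *quantum* if its distributions arise by Born's rule from a state on a tensor product of $n$ finite-dimensional Hilbert spaces, with party $i$ measuring the $i$th space in a way determined by its factor point. Quantum systems are no-signaling.

We call a quantum system *elementary* if it uses only Bell pairs, measurements of commuting Pauli operators, shared classical randomness, and local classical processing. Products of elementary systems are elementary.

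**Theorem 5.1 (Quantum Patterns).** *Suppose that every factor has at least three points. The following are equivalent for a set of diagrams $\mathcal D$:*

*(a) $\mathcal D$ is the pattern of a quantum system;*

*(b) $\mathcal D$ is the pattern of a no-signaling system;*

*(c) $\mathcal D$ is closed and contains $N_1,\dots,N_n$.*

*The system in (a) can be chosen to be elementary and to strongly violate every diagram outside $\mathcal D$.*

Call a missing arrow of $M$ a *gap*, and write $j\rightsquigarrow i$ if $i\notin M[j]$. The gaps form a directed graph on the parties, possibly with loops. A *source* of $U$ is a member of $U$ at which no gap from $U$ ends. The following lemma is proved in the appendix.

**Lemma 5.2.** *Let every factor have three points. If $U$ is nonempty, has no sources, and $M[j]\ne\Omega$ for every $j\in U$, then $P_{M,U}$ is an elementary quantum system.*

*Proof of Theorem 5.1.* Only (c)⇒(a) needs proof. We may assume that each factor has exactly three points. Indeed, mapping larger factors onto three points preserves satisfied diagrams, by pulling sections back, and strong violations, by restricting sections.

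Let $M\notin\mathcal D$. By Criterion 3.4 with $\Sigma=\mathcal D$, there is a blocked set. Choose a smallest one, $U$. It has no sources, because for a source $i$ the set $\{i\}$ would be detachable by $N_i$.

Suppose $M[j]=\Omega$ for some $j\in U$. If $U=\{j\}$, then $U$ is detachable by $\top$. Otherwise, by minimality, some set is detachable from $U\setminus\{j\}$, and it is then detachable from $U$ as well. Both cases are impossible.

By Lemma 5.2 and Theorem 4.2, $P_{M,U}$ is elementary, satisfies $\mathcal D$, and strongly violates $M$. Take the product over all $M\notin\mathcal D$. ∎

**Remark 5.3.** For strong violations the number three cannot be lowered. Two quantum parties with binary inputs cannot strongly violate (1) (Gisin, Méthot, & Scarani, 2007).

## 6. The Hierarchy of Diagrams

### 6.1. Equivalent diagrams

A *Bell diagram* is one that contains all arrows $i\to i$, so that its graph of gaps has no loops. For Bell diagrams, write $K\preceq M$ if every no-signaling system satisfying $K$ satisfies $M$. Call $K$ and $M$ *equivalent* if $K\preceq M\preceq K$. By Theorem 5.1, quantum systems with three points per factor define the same relations.

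Let $M$ be a Bell diagram. Then something is detachable from $U$ by one of $\top,N_1,\dots,N_n$ if and only if $U$ has a source. Indeed, $\{j\}$ is detachable by $N_j$ exactly when $j$ is a source. Any other such detachment forces $M[\beta]=\Omega$ for all but at most one $\beta\in U$, and then $U$ has a source. Criterion 3.4 therefore takes the form
$$
K\preceq M\iff\text{every nonempty }U\text{ without }M\text{-sources has a subset detachable by }K. \tag{7}
$$

A *head* of $U$ for $M$ is a nonempty $\Gamma\subset U$ with $M[\alpha]\subset M[\beta]$ for all $\alpha\in\Gamma$ and $\beta\in U\setminus\Gamma$. In other words, it is a set detachable by $M$ itself.

**Lemma 6.1.** *Let $K,M$ be Bell diagrams, let $U$ have no $M$-sources, and let $\Gamma$ be detachable from $U$ by $K$ relative to $M$.*

*(i) Every member of $U$ is the end of a gap of $K$ that starts in $\Gamma$.*

*(ii) If $\Gamma'$ is detachable from $U$ by $M$ relative to $K$, then $\Gamma\cap\Gamma'$ is a head of $U$ for both diagrams, and $K[\alpha]=M[\alpha]$ on it.*

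*Proof.* (i) Each $i\in U$ lies outside $M[\beta]$ for some $\beta\in U$. If $\beta\in\Gamma$, then $i\notin K[\beta]$. Otherwise $i\notin K[\alpha]$ for all $\alpha\in\Gamma$.

(ii) If the two sets were disjoint, any $\alpha\in\Gamma'$ would satisfy $\alpha\in M[\alpha]\subset K[\beta]$ for all $\beta\in\Gamma$, contradicting (i). For $\alpha\in\Gamma\cap\Gamma'$ we have $K[\alpha]\subset M[\alpha]\subset K[\alpha]$. If $\beta\in U\setminus\Gamma$, then $M[\alpha]=K[\alpha]\subset M[\beta]$. If $\beta\in\Gamma\setminus\Gamma'$, then $M[\alpha]\subset K[\beta]\subset M[\beta]$. So the intersection is a head for $M$, and symmetrically for $K$. ∎

Taking $K=M$ shows that a nonempty set without sources has a least head. Now apply the following procedure to $M$, starting from $U=\Phi$.

1. Delete sources of $U$ until there are none. This leaves the largest subset of $U$ that has no sources.
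2. If nothing is left, stop. Otherwise *mark* the members of the least head, delete them, and return to step 1.

The *core* $M^\circ$ is the diagram with $M^\circ[\alpha]=M[\alpha]$ for marked $\alpha$, and $M^\circ[\alpha]=\Omega$ for the others.

**Theorem 6.2.** *Every Bell diagram is equivalent to its core. Two Bell diagrams are equivalent if and only if their cores coincide.*

*Proof.* We have $M\preceq M^\circ$ by augmentation. The procedure is a successful run of the algorithm in Corollary 3.5 with $\Sigma=\{M^\circ,N_1,\dots,N_n\}$, so $M^\circ\preceq M$.

Let $K$ and $M$ be equivalent, and suppose their procedures enter step 1 with the same set. By (7) and Lemma 6.1(i), a set has no $M$-sources if and only if it has no $K$-sources. So step 1 leaves the same set in both procedures.

If this set is nonempty, (7) and Lemma 6.1(ii) give a common head on which $K$ and $M$ agree. A subset of this head is a head for $K$ if and only if it is one for $M$. Hence the least heads coincide, and the diagrams agree on them. By induction, $K^\circ=M^\circ$. ∎

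Chaves et al. (2017) define the *causal Bell class* of $M$ as the convex hull of the no-signaling systems that satisfy some relabeling $\sigma M$ of it, with $\sigma$ a permutation of the parties. Outputs are allowed arbitrary finite sets of values.

**Corollary 6.3.** *The class of $K$ is contained in that of $M$ if and only if $K\preceq\sigma M$ for some $\sigma$. With at least three points per factor, every failure of containment is witnessed by a quantum system. Two classes coincide if and only if the cores are isomorphic.*

*Proof.* By (7), $\preceq$ is invariant under relabeling. The first statement then follows from Corollary 3.7. The second follows by the same argument with Theorem 5.1 in place of Theorem 3.6.

If $K\preceq\sigma M$ and $M\preceq\tau K$, then $K\preceq\sigma M\preceq\sigma\tau K\preceq(\sigma\tau)^2K\preceq\cdots$. This chain returns to $K$, so $K$ is equivalent to $\sigma M$. Now apply Theorem 6.2. ∎

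**Example 6.4.** The graph of gaps of a core consists of isolated vertices and a graph without sources. By Burnside's lemma, the numbers of unlabeled loopless directed graphs without sources on two, three, and four vertices are
$$
1,\qquad\frac{27+3\cdot3+2\cdot3}{6}=7,\qquad\frac{7^4+6\cdot63+3\cdot49+8\cdot7+6\cdot7}{24}=126.
$$
A head of such a graph has at least two vertices, and no gap enters it from outside. So these graphs fail to be cores only when the least head leaves two vertices joined by a single gap. Up to relabeling, the gaps are then $1\rightsquigarrow2$, $2\rightsquigarrow1$, all three gaps into $4$, and gaps into $3$ from one or both of $1,2$. This gives two exceptions.

Apart from the class of all no-signaling systems, there are therefore $1+7=8$ classes for three parties, as found by Chaves et al., and $1+7+124=132$ classes for four. □

### 6.2. Independent diagrams

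**Corollary 6.5.** *Let $n\ge2$, let every factor have at least three points, and let $\Sigma$ be a set of Bell diagrams. There is a quantum system that satisfies $\Sigma$ and strongly violates every Bell diagram that has a strongly connected graph of gaps and contains no member of $\Sigma$.*

*Proof.* Let $M$ be such a diagram. Then $\Phi$ has no sources. If $\Gamma$ is detachable from $\Phi$ by $K\in\Sigma$, the relations $\alpha\in K[\alpha]\subset M[\beta]$ show that no gap enters $\Gamma$ from outside. Hence $\Gamma=\Phi$ and $K\subset M$, which is excluded. So $\Phi$ is blocked for $\Sigma\cup\{N_1,\dots,N_n\}$. Apply Theorem 5.1 to the closure of this set. ∎

For instance, a partition of the parties into two or more blocks defines a diagram in which each output depends on the factors in its own block. Its graph of gaps is strongly connected. Thus any family of such partitions that is closed under coarsening is exactly the family across which some quantum system is local in Svetlichny's sense.

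**Theorem 6.6.** *Let there be $n$ outputs and $n$ factors with at least three points each, and put $b_n=\binom{n^2}{\lfloor n^2/2\rfloor}$. The number of patterns and the number of patterns of quantum systems are both $2^{(1+o(1))b_n}$.*

*Proof.* The number of upward closed families of subsets of an $N$-element set is $2^{(1+o(1))\binom N{\lfloor N/2\rfloor}}$ (Kleitman, 1969). This gives the upper bound.

Call $M$ *typical* if no output receives all $n$ arrows and, for all $\alpha\ne\beta$,
$$
|M[\alpha]\cap M[\beta]|<0.4n<|M[\alpha]|<0.6n<|M[\alpha]\cup M[\beta]|.
$$
By Hoeffding's inequality, a uniformly random diagram is atypical with probability $O(n^2e^{-0.02n})$. It has exactly $\lfloor n^2/2\rfloor$ arrows with probability at least $1/(n^2+1)$. So the set $\mathcal S$ of typical diagrams with that many arrows has $(1-o(1))b_n$ members.

Let $n\ge3$ and $M\in\mathcal S$. Nothing is detachable from $\Phi$ by $\top$ or $N_j$, since no factor points to all outputs and no output receives all arrows. Suppose a proper subset $\Gamma$ is detachable by $K\in\mathcal S$. If $|\Gamma|\ge2$, some union $K[\alpha]\cup K[\alpha']$ lies in a set $M[\beta]$. If $|\Gamma|=1$, some $K[\alpha]$ lies in an intersection $M[\beta]\cap M[\beta']$. Both contradict typicality. Finally, $\Gamma=\Phi$ forces $K=M$.

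Hence, for every $\Sigma\subset\mathcal S$, the closure of $\Sigma\cup\{N_1,\dots,N_n\}$ meets $\mathcal S$ exactly in $\Sigma$. By Theorem 5.1 these closures are $2^{|\mathcal S|}$ distinct quantum patterns. ∎

## 7. Conclusion

In a completely crossed design, augmentation and splicing generate every valid inference between diagrams of selective influences, and every set of diagrams closed under them occurs. Assuming no-signaling adds $n$ premises. Assuming quantum mechanics adds nothing further, provided the factors have at least three points.

For applications, Corollary 3.5 identifies all Linear Feasibility Tests made unnecessary by earlier verdicts. Theorem 6.6 limits how much can be saved. A procedure that finds the pattern by obtaining verdicts on one diagram at a time needs, in the worst case, at least $(1-o(1))b_n$ of them, which is of order $2^{n^2}/n$.

Our counterexamples have outputs with many values. We have not determined what further implications hold when the number of values is bounded, or when the outputs are jointly normal. Incompletely crossed designs, and quantum patterns for binary factors, are also left open.

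## Appendix: Quantum Realization of Parity Systems

All factors here have the points $0,1,2$. We first treat a single cycle of gaps, and then randomize the outputs to obtain the exact distributions of Definition 4.1.

### Cycles

On $r$ qubits, let $\mathsf X^u$ and $\mathsf Z^w$ denote the tensor products of the Pauli matrices $\mathsf X$ and $\mathsf Z$ with exponents $u,w\in\mathbb F_2^r$. A *real Pauli observable* is an operator $\pm\mathsf X^u\mathsf Z^w$ with $u\cdot w=0$. It is a real symmetric involution. Two of them commute if $u\cdot w'+u'\cdot w=0$, and anticommute otherwise. If two parties share $r$ Bell pairs $(|00\rangle+|11\rangle)/\sqrt2$, their state is fixed by $C\otimes C$ for every real Pauli observable $C$.

**Lemma A.1.** *For each $k\ge2$ there are a state $\psi$ consisting of Bell pairs shared among parties $1,\dots,k$, an odd table $g$ on $\{0,1,2\}^k$, and real Pauli observables $B_i(x)$ on the qubits of party $i$, such that:*

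*(i) $B_i(x)$ and $B_i(y)$ commute whenever $x_i=y_i$;*

*(ii) the product of $B_i(x)$ over any $(i-1)$-line is $I$, with indices taken modulo $k$;*

*(iii) $\big(B_1(x)\otimes\dots\otimes B_k(x)\big)\psi=(-1)^{g(x)}\psi$ for all $x$.*

*Proof.* For $k=2$, take two Bell pairs and the Mermin–Peres square
$$
\begin{matrix}
\mathsf X\otimes I& I\otimes\mathsf X&\mathsf X\otimes\mathsf X\\
I\otimes\mathsf Z&\mathsf Z\otimes I&\mathsf Z\otimes\mathsf Z\\
\mathsf X\otimes\mathsf Z&\mathsf Z\otimes\mathsf X&\mathsf Y\otimes\mathsf Y.
\end{matrix}
$$
Entries in a common row or column commute. All row and column products are $I$, except that the last column has product $-I$. Let $B_1(x)$ be the entry in row $x_1$ and column $x_2$, let $g=\delta_{(2,2)}$, and let $B_2(x)=(-1)^{g(x)}B_1(x)$.

Assume the statement for $k$. Put $\omega(x,y)=0$ if $B_1(x)$ and $B_1(y)$ commute, and $\omega(x,y)=1$ otherwise. By (ii), $\omega$ sums to zero along $k$-lines in each argument. Put $b(x,y)=\omega(x,y)$ if $x_1<y_1$, and $b(x,y)=0$ otherwise. The first coordinate is constant on $k$-lines, so $b$ also sums to zero along them in each argument. By (i),
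$$
b(x,y)+b(y,x)=\omega(x,y). \tag{8}
$$

Take a rank factorization $b(x,y)=u(x)\cdot w(y)$, in which the vectors $u(x)$ span $\mathbb F_2^r$ and so do the vectors $w(y)$. The sum of $u$ over a $k$-line is orthogonal to every $w(y)$, hence zero. Likewise the sum of $w$ over a $k$-line is zero. Define
$$
C_1(x)=\mathsf X^{u(x)},\qquad C_2(x)=\mathsf Z^{w(x)},\qquad C_0(x)=C_1(x)C_2(x).
$$
These are real Pauli observables, since $b(x,x)=0$. If $x_1=y_1$, then $b(x,y)=b(y,x)=0$, so $C_c(x)$ and $C_{c'}(y)$ commute for all $c,c'$. It follows that each $C_c$ has product $I$ over every $k$-line.

Hand all the old qubits of party 1 to a new party $k+1$, and let these two parties share $r$ new Bell pairs. Writing $c$ for the new coordinate, define

| | $c=0$ | $c=1,2$ |
|---|---|---|
| $B'_1(x,c)$ | $C_0(x)$ | $C_c(x)$ |
| $B'_i(x,c)$, $2\le i\le k$ | $B_i(x)$ | $I$ |
| $B'_{k+1}(x,c)$ | $B_1(x)\otimes C_0(x)$ | $I\otimes C_c(x)$ |

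Parties $2,\dots,k$ inherit (i) and (ii). For party 1, (i) was just shown, and (ii) is the identity $C_0(x)C_1(x)C_2(x)=I$.

For party $k+1$, (i) is clear when $c\ne0$. When $c=0$, the commutation signs of the two tensor components cancel by (8). Property (ii) holds for this party because $B_1$ and all $C_c$ have product $I$ over $k$-lines.

Finally, (iii) holds with $g'(x,0)=g(x)$ and $g'(x,1)=g'(x,2)=0$, and this table is odd. ∎

**Corollary A.2.** *For each $k\ge1$ and each table $g$ on $\{0,1,2\}^k$, there is an elementary system with outputs $a_i\in W_{i-1}$ such that $\sum_ia_i(z)=g(z)$ with certainty at every treatment $z$.*

*Proof.* Constant outputs realize every even table, because $\sum_jW_j$ is the space of even tables. Outputs can be added, so it suffices to realize one odd table.

For $k=1$, the output $\delta_z+\delta_{z+1}$, with $z+1$ taken modulo 3, realizes the odd table $g\equiv1$.

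For $k\ge2$, use Lemma A.1. Party $i$ measures the commuting observables $B_i(x)$ with $x_i=z_i$, and records the results as $(-1)^{a_i(x)}$. It puts $a_i(x)=0$ for the other $x$. Then (ii) gives $a_i\in W_{i-1}$, and (iii) gives the required sum. ∎

### Randomization

We return to $M$ and $U$ as in Lemma 5.2. Since a gap starts at every $j\in U$, the sum $\sum_iV_i$ is the space of all even tables on $X$. Since $U$ has no sources, following gaps backward within $U$ always leads to a directed cycle, possibly a loop.

A *$g$-protocol* is an elementary system with factors $U$ and outputs $a_i\in V_i$ whose *total* $s=\sum_ia_i$ satisfies $s(z)=g(z)$ with certainty at every $z\in X$. Adding the outputs of a $g$-protocol and an independent $g'$-protocol gives a $(g+g')$-protocol.

Let $Z\subset U$ be a cycle of gaps. A *$Z$-slice* is a subset of $X$ obtained by fixing the coordinates outside $Z$. Given $g$, let the parties in $Z$ apply Corollary A.2 to the restriction of $g$ to each slice, and assemble the results into tables on $X$. Let the other parties output zero. This is a $g$-protocol, which we denote $Q(Z,g)$. At the treatment $z$ its total satisfies
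$$
s(x)=g(x)\text{ whenever }x_Z=z_Z,\qquad s\text{ sums to zero on each }Z\text{-slice}. \tag{9}
$$

**Lemma A.3.** *Let $z\in X$, and let the table $y$ be nonconstant on $X\setminus\{z\}$. Then there is a $0$-protocol whose total at $z$ satisfies $\langle y,s\rangle=1$ with certainty.*

*Proof.* Suppose there is none. Fix $z^*\in X$ differing from $z$ in every coordinate. We show that $y(x)=y(z^*)$ for all $x\ne z$.

*Step 1.* Let $i,j\in U$, $j\rightsquigarrow i$, and $x_i\ne z_i$. Let $x'$ be obtained from $x$ by setting its $j$th coordinate to $z_j^*$. Then $x'_i\ne z_i$, also when $j=i$.

Let party $i$ output $\delta_x+\delta_{x'}\in V_i$ when its factor point is $z_i$, and let all outputs otherwise be zero. This is a $0$-protocol, and at $z$ it gives $\langle y,s\rangle=y(x)+y(x')$. Hence $y(x)=y(x')$. Since $x'_j\ne z_j$, this move can be repeated along any backward path of gaps.

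*Step 2.* Let $Z\subset U$ be a cycle, and put $y^Z(x)=y(z_Z^*,x_{U\setminus Z})$. Moving backward once around $Z$ shows that $y(x)=y^Z(x)$ whenever $x_Z\ne z_Z$.

For an even table $g$, add to $Q(Z,g)$ constant outputs with sum $g$. The result is a $0$-protocol with total $s+g$. Since $y^Z$ is constant on $Z$-slices, (9) gives, at $z$,
$$
\langle y,s+g\rangle=\langle y^Z,s+g\rangle=\langle y^Z,g\rangle.
$$
This must vanish for every even $g$, so $y^Z$ is constant. Thus $y(x)=y(z^*)$ whenever $x_Z\ne z_Z$.

*Step 3.* Given $x\ne z$, start at a coordinate with $x_i\ne z_i$ and follow gaps backward until a cycle $Z$ is reached. Step 1 turns $x$ into some $x'$ with $y(x')=y(x)$ and $x'_Z\ne z_Z$. By Step 2, $y(x)=y(z^*)$, contrary to the hypothesis on $y$. ∎

*Proof of Lemma 5.2.* Choose a cycle $Z\subset U$, and add the outputs of the following independent protocols:

1. the protocol $Q(Z,f)$;
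2. for each pair $(z,y)$ in Lemma A.3, the corresponding $0$-protocol, with all its outputs multiplied by a shared fair bit of its own;
3. a shared uniformly distributed element of $\{(r_i)\in\prod_iV_i:\sum_ir_i=0\}$.

The result is an $f$-protocol. At any $z$, its total $s$ lies in the affine space of even tables with $s(z)=f(z)$.

If a form $\langle y,\cdot\rangle$ is nonconstant on this space, then $y$ is nonconstant on $X\setminus\{z\}$. In that case $\langle y,s\rangle$ has an independent fair bit among its summands, and so is itself fair. All nontrivial characters thus have mean zero, and $s$ is uniform on the affine space.

By item 3, given $s$, the output vector is uniform on the fiber over $s$ of the linear map $(a_i)\mapsto\sum_ia_i$. These fibers have equal sizes, and their union is $S_z$. The output vector is therefore uniform on $S_z$. ∎
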